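# A short proof of the approximation theorem for Fourier Functional Networks on Korobov spaces

Claude

*Autonomous unpublished manuscript*

**Keywords:** Neural network; Approximation theory; Fourier neural operator; Korobov space; Randomized rounding

**Abstract.** Liu, Liu, Zhou, and Zhou (2025) bounded the error with which Fourier Functional Networks approximate continuous functionals on Korobov spaces. Their proof analyzes piecewise linear interpolation on a high-dimensional triangulation. We give a short, self-contained proof that replaces this analysis by computing the length of one interval. The computation shows that the network outputs an average of values of the functional near the truncated input, and the error bound follows at once. The architecture is unchanged. The bound is stronger: a factor proportional to the number of Fourier features disappears, and the constant is explicit. The rates for polynomial and exponential weights follow in a few lines each.

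## 1. Introduction

Deep networks are now applied to data that are themselves functions, such as the coefficients and initial values of differential equations. A basic question for approximation theory is how many parameters a network needs in order to reproduce a nonlinear functional of such data. For inputs in a Euclidean space, the corresponding question has been studied for shallow networks (Barron, 1993), deep ReLU networks (Yarotsky, 2018) and deep convolutional neural networks, or DCNNs (Zhou, 2020).

For function inputs, Song, Fan, Chen, and Zhou (2023) obtained rates by combining a polynomial discretization with a ReLU network. Liu, Liu, Zhou, and Zhou (2025) introduced Fourier Functional Networks, in which a Fourier neural operator, or FNO (Li et al., 2020), is followed by a DCNN. Their main result, Theorem 1 of their paper, concerns a continuous functional $F$ with modulus of continuity $\omega_F$. For all $n\ge2$ and $M\ge 1$, it provides a network $\Phi$ with at most $2M$ possibly nonzero parameters such that

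$$\sup_{f\in B_{d,\alpha,\gamma}}|F(f)-\Phi(f)|\le \omega_F(\epsilon_{n,d})+4n\,\omega_F\Big(C\big(n/\sqrt M\big)^{1/n}\Big). \tag{1}$$

Here $B_{d,\alpha,\gamma}$ is the unit ball of a Korobov space, $\epsilon_{n,d}$ is the error of truncation to $n$ frequencies, and $C$ does not depend on $n$ or $M$. The later work of Jiao (2026) and of Li, Huang, Feng, Zhou, and Kutyniok (2026) gives rates for other architectures under other assumptions.

The proof of (1) follows Yarotsky (2018) and Song et al. (2023). It is built on Yarotsky's spike function

$$\psi(z)=\min_{0\le j\ne k\le r}\sigma(1+z_j-z_k),\qquad z\in\mathbb R^r,\quad z_0:=0, \tag{2}$$

where $\sigma(u)=\max\{u,0\}$. One triangulates $\mathbb R^r$, identifies $\psi$ with a nodal basis function, bounds the gradient of the interpolant on each simplex, and applies subadditivity of $\omega_F$. In Song et al. (2023), the first two steps rest on three geometric lemmas and a result of He, Li, Xu, and Zheng (2020). The same or related spike functions serve as partitions of unity in Riegler, Bühler, Pan, and Bölcskei (2024) and Hong and Kratsios (2024).

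In this paper we keep the function (2) and dispense with all four steps. Choose one uniform random number $t\in[0,1)$, add it to every coordinate of $z$, and round down. The values of $t$ that produce a given lattice point $\xi$ form an interval, and its length is $\psi(z-\xi)$. A weighted sum of translates of $\psi$ is therefore an average over nearby lattice points. Together with a one-line count of lattice points, this gives (1) without the factor $4n$.

The averaging identity is classical in other terms. The nodal function on this grid is a linear box spline, and box splines are defined by averaging along segments (de Boor, Höllig, & Riemenschneider, 1993). Goujon, Campos, and Unser (2023) discuss these splines in connection with ReLU networks. Rounding with a common threshold also underlies the extension of Lovász (1983). Our contribution is to read the identity directly off formula (2) and to use it in place of the whole interpolation argument. No result from these works is assumed.

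Section 2 recalls the spaces and networks, Section 3 states the results, and Section 4 proves them. The Appendix proves two standard truncation estimates, which are needed only for the rates.

## 2. Definitions

The setting is that of Liu et al. (2025).

### 2.1. Korobov space

Let $\mathbb T^d=[0,1]^d$, and let $e_h(x)=\exp(2\pi i\,h\cdot x)$ for $h\in\mathbb Z^d$. Write $\hat f(h)$ for the Fourier coefficients of a complex-valued $f\in L_2=L_2(\mathbb T^d)$. Fix $\gamma=\{(a_j,b_j)\}_{j\ge1}$ with $1\ge a_1\ge a_2\ge\dots>0$ and $\inf_j b_j>0$, and fix $\omega>1$. Define the weight

$$\rho(h)=\prod_{j:\,h_j\ne0}\frac{|h_j|^\alpha}{a_j}\quad\text{if }1<\alpha<\infty,\qquad\quad \rho(h)=\prod_{j=1}^d\omega^{|h_j|^{b_j}/a_j}\quad\text{if }\alpha=\infty .$$

These are the polynomial and exponential cases. The Korobov space $H_{d,\alpha,\gamma}$ has unit ball

$$B_{d,\alpha,\gamma}=\Big\{f\in L_2:\ \sum_{h\in\mathbb Z^d}\rho(h)|\hat f(h)|^2\le1\Big\}.$$

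Since $\rho\ge1$, every $f$ in this ball satisfies $\|f\|_{L_2}\le1$.

List $\mathbb Z^d$ as $h^1,h^2,\dots$ in order of nondecreasing weight, breaking ties arbitrarily. Put $A_{n,d}f=\sum_{k\le n}\hat f(h^k)e_{h^k}$. By Parseval's identity,

$$\epsilon_{n,d}:=\sup_{f\in B_{d,\alpha,\gamma}}\|f-A_{n,d}f\|_{L_2}=\rho(h^{n+1})^{-1/2}. \tag{3}$$

### 2.2. Fourier neural operator

A finitely supported kernel $P:\mathbb Z^d\to\mathbb C$ acts by $\mathcal K_Pv=\sum_hP(h)\hat v(h)e_h$. We apply $\sigma$ to vectors entrywise, and to real and imaginary parts separately.

**Definition 1.** An FNO of depth $J\ge1$ applies to its input $f$ first $J-1$ layers of the form $v\mapsto\sigma(wv+c+\mathcal K_Pv)$, and then a last layer $v\mapsto w'f+w''v+c+\mathcal K_Pv$. Each layer has its own kernel and complex scalars.

The projection $A_{n,d}$ is an FNO of depth one: take $w'=w''=c=0$, and let $P$ be the indicator of $\{h^1,\dots,h^n\}$. A selection matrix with $2n$ nonzero entries then extracts, from the Fourier coefficients of the output, the feature vector

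$$\mathbf F_n(f)=\big(\operatorname{Re}\hat f(h^k),\ \operatorname{Im}\hat f(h^k)\big)_{k=1}^n\in\mathbb R^{2n}.$$

This uses at most $4n$ real parameters in all. The map $Uy=\sum_{k\le n}(y_{2k-1}+iy_{2k})e_{h^k}$ is a real-linear isometry from $\mathbb R^{2n}$ into $L_2$, and

$$U\mathbf F_n(f)=A_{n,d}f,\qquad \|\mathbf F_n(f)\|_2\le1\qquad\text{for }f\in B_{d,\alpha,\gamma}. \tag{4}$$

### 2.3. Fourier functional network

The DCNNs have four channels, filters of length two, replication padding and downsampling by two. A layer pads $x\in\mathbb R^D$ to $(x_1,x_1,x_2,\dots,x_D,x_D)$. In each channel it convolves with a filter, adds a bias and applies $\sigma$. It then sums the channels, adds a bias, and keeps the entries in positions $3,5,\dots,2\lceil D/2\rceil+1$. We need only constant bias vectors, and for these the layer takes the following form.

**Definition 2.** A DCNN is a composition of layers of the form

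$$x\in\mathbb R^D\ \longmapsto\ \Big(\theta_0+\sum_{c=1}^4\sigma(w_cx_{2k-1}+w'_cx_{2k}+\theta_c)\Big)_{k=1}^{\lceil D/2\rceil},\qquad x_{D+1}:=x_D. \tag{5}$$

Each layer has 13 real parameters.

**Lemma 1.** *For $D\ge2$ there is a DCNN $\Gamma_L$ with $L=\lceil\log_2D\rceil$ layers such that $\Gamma_L(x)=-\min_ix_i$ for all $x\in[0,1]^D$.*

Computing the minimum by pairwise comparisons in a DCNN is the idea of Liu et al. (2025, Lemma 1). A proof is given in Section 4.2.

**Definition 3.** Let $D=4n^2+2n$. A Fourier Functional Network is a functional

$$\Phi(f)=\sum_{j=1}^{\mathcal M}\zeta_j\,\Gamma\big(\sigma(W_j\mathbf F_n(f)+\mathbf b_j)\big),$$

where $\zeta_j\in\mathbb R$, $\mathbf b_j\in\mathbb R^D$, each $W_j$ is a $D\times2n$ matrix with at most $8n^2$ nonzero entries, and $\Gamma$ is a DCNN with $\lceil\log_2D\rceil$ layers.

Parameters of the architecture that are set to zero are not counted. In particular, a constant functional costs two parameters, namely $\zeta_1$ and the last bias of $\Gamma$.

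## 3. Main results

For $F:L_2\to\mathbb R$, let $\omega_F(t)=\sup\{|F(f)-F(g)|:\|f-g\|_{L_2}\le t\}$.

**Theorem 1.** *Let $d,n,M\in\mathbb N$, and let $F:L_2(\mathbb T^d)\to\mathbb R$ be continuous. There is a Fourier Functional Network $\Phi$ with at most $\max\{M,2\}$ possibly nonzero parameters such that*

$$\sup_{f\in B_{d,\alpha,\gamma}}|F(f)-\Phi(f)|\le\omega_F(\epsilon_{n,d})+\omega_F\big(112\,M^{-1/(2n)}\big).$$

Since $\max\{M,2\}\le2M$ and $M^{-1/(2n)}\le(n/\sqrt M)^{1/n}$, Theorem 1 implies (1) with $C=112$.

Rates in terms of $M$ alone require bounds on $\epsilon_{n,d}$. The next two are standard; see Novak, Sloan, and Woźniakowski (2004) and Dick, Kritzer, Pillichshammer, and Woźniakowski (2014).

**Lemma 2 (Polynomial case).** *Let $1<\alpha<\infty$, and suppose that $s_a=\inf\{s>0:\sum_ja_j^s<\infty\}$ is finite. For each $p>2\max\{s_a,1/\alpha\}$ there is $C_p\ge1$, independent of $n$ and $d$, such that $\epsilon_{n,d}\le(C_p/(n+1))^{1/p}$.*

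**Lemma 3 (Exponential case).** *Let $\alpha=\infty$, and suppose that $1/p^*:=\sum_{j\ge1}1/b_j$ is finite. Then $\epsilon_{n,d}\le\exp(-c_d(n+1)^{p^*})$ for $n\ge1$, where $c_d=\frac12\,3^{-dp^*}\log\omega$.*

These give Theorems 2 and 3 of Liu et al. (2025), with explicit constants. In both statements we assume that $\omega_F(t)\le\beta t^\lambda$ for some $\beta>0$ and $0<\lambda\le1$.

**Theorem 2 (Polynomial case).** *Under the hypotheses of Lemma 2, for each $M\ge8$ there is a Fourier Functional Network $\Phi$ with at most $M$ possibly nonzero parameters such that*

$$\sup_{f\in B_{d,\alpha,\gamma}}|F(f)-\Phi(f)|\le 2^{\lambda/p}\beta\Big(\big(C_p/p\big)^{\lambda/p}+112\Big)\Big(\frac{\log M}{\log\log M}\Big)^{-\lambda/p}.$$

**Theorem 3 (Exponential case).** *Under the hypotheses of Lemma 3, for each $M\ge3$ there is a Fourier Functional Network $\Phi$ with at most $M$ possibly nonzero parameters such that, with $\tau=\lambda\min\{c_d,1/2\}$,*

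$$\sup_{f\in B_{d,\alpha,\gamma}}|F(f)-\Phi(f)|\le113\,\beta\exp\Big(-\tau(\log M)^{p^*/(p^*+1)}\Big).$$

## 4. Proof of main results

### 4.1. An averaging identity

Write $\mathbf 1=(1,\dots,1)$, and let $\lfloor\cdot\rfloor$ act on each coordinate.

**Lemma 4.** *For every $g:\mathbb Z^r\to\mathbb R$ and $z\in\mathbb R^r$,*

$$\sum_{\xi\in\mathbb Z^r}g(\xi)\,\psi(z-\xi)=\int_0^1g\big(\lfloor z+t\mathbf 1\rfloor\big)\,dt.$$

**Proof.** Since $z_0=0$,

$$\{t\in[0,1):\lfloor z+t\mathbf 1\rfloor=0\}=\bigcap_{k=0}^r[-z_k,\,1-z_k).$$

This interval has length

$$\sigma\Big(\min_k(1-z_k)-\max_j(-z_j)\Big)=\min_{0\le j,k\le r}\sigma(1+z_j-z_k)=\psi(z).$$

In the last step the terms with $j=k$ can be dropped, because they equal $1$ and one of $\sigma(1\pm z_1)$ is at most $1$. Replacing $z$ by $z-\xi$ shows that $\lfloor z+t\mathbf 1\rfloor=\xi$ on a subinterval of $[0,1)$ of length $\psi(z-\xi)$. Only finitely many $\xi$ occur, and the identity follows. ■

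### 4.2. Proof of Lemma 1

**Proof.** For $v\ge-1$ we have $\max\{u,v\}=\sigma(u-v)+\sigma(v+1)-1$. Thus a layer (5) can replace each pair $(x_{2k-1},x_{2k})$ of entries in $[-1,0]$ by its maximum, which again lies in $[-1,0]$. After $L$ such layers, $\lceil D/2^L\rceil=1$ entry remains, and it is the maximum of the input. Changing the signs of the filters in the first layer gives $\max_i(-x_i)=-\min_ix_i$ on $[0,1]^D$. ■

### 4.3. Proof of Theorem 1

**Proof.** Put $r=2n$ and $\delta=112M^{-1/r}$. If $\delta\ge1$, take the constant $\Phi=F(0)$, whose error is at most $\omega_F(1)\le\omega_F(\delta)$. Otherwise let

$$N=\sqrt r/\delta,\qquad \mathcal G=\{\xi\in\mathbb Z^r:\|\xi\|_1\le2r/\delta\},$$

and define

$$\Phi(f)=\sum_{\xi\in\mathcal G}F(U\xi/N)\,\psi(Ny-\xi),\qquad y=\mathbf F_n(f),\quad f\in B_{d,\alpha,\gamma}. \tag{6}$$

*The error.* For $t\in[0,1)$, each coordinate of $\xi_t=\lfloor Ny+t\mathbf 1\rfloor$ is within $1$ of the corresponding coordinate of $Ny$. Since $\|y\|_2\le1$, it follows that

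$$\|y-\xi_t/N\|_2\le\sqrt r/N=\delta,\qquad \|\xi_t\|_1\le N\sqrt r+r\le2r/\delta.$$

Hence $\xi_t\in\mathcal G$, and Lemma 4 gives $\Phi(f)=\int_0^1F(U\xi_t/N)\,dt$. By (3), (4) and the isometry of $U$,

$$|F(f)-\Phi(f)|\le|F(f)-F(Uy)|+\int_0^1|F(Uy)-F(U\xi_t/N)|\,dt\le\omega_F(\epsilon_{n,d})+\omega_F(\delta).$$

*The network.* Let $V$ be the matrix of $z\mapsto(z_j-z_k)_{0\le j\ne k\le r}$, with $z_0=0$. It has $r(r+1)=4n^2+2n=D$ rows and $2r^2=8n^2$ nonzero entries. Choose $K>0$ at least as large as every entry of $\mathbf 1+V(Ny-\xi)$ for $\|y\|_2\le1$ and $\xi\in\mathcal G$. By (2) and Lemma 1,

$$\psi(Ny-\xi)=-K\,\Gamma_L\Big(\sigma\Big(\frac NKVy+\frac{\mathbf 1-V\xi}K\Big)\Big).$$

So (6) has the form required by Definition 3, with one summand for each $\xi\in\mathcal G$.

*The size.* We bound the indicator of $\mathcal G$ by an exponential, a standard way to count lattice points:

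$$|\mathcal G|\le\sum_{\xi\in\mathbb Z^r}e^{\,r-\delta\|\xi\|_1/2}=e^r\Big(1+\frac2{e^{\delta/2}-1}\Big)^r\le e^r\Big(1+\frac4\delta\Big)^r\le\Big(\frac{14}\delta\Big)^r.$$

Since $D\le8^n$, we have $L\le3n$. Even with no sharing of weights between summands, the number of parameters is at most

$$4n+(8n^2+D+13L+1)\,|\mathcal G|\le(8n)^2|\mathcal G|\le8^r|\mathcal G|\le(112/\delta)^r=M.\qquad■$$

**Remark 1.** The argument is insensitive to how parameters are counted, since any count of the form $O(n^2)|\mathcal G|$ changes only the number 112. One may, for example, count every entry of every bias vector. One may also compute $\mathbf F_n$ by a deeper FNO with $O(n)$ parameters, such as those with smaller kernels in Liu et al. (2025).

**Remark 2.** The constant network handles small budgets, which (1) also allows. If $\mathbf F_n$ and $\Gamma_L$ are regarded as fixed parts of every network, the constant is obtained instead from $W_1=0$, $\mathbf b_1=\mathbf 1$ and $\zeta_1=-F(0)$.

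### 4.4. Proof of Theorem 2

**Proof.** Put $T=\log M/\log\log M$ and $n=\lfloor pT/2\rfloor$. Note that $T\le2\log M$ for $M\ge8$. If $n\ge1$, Lemma 2 and the choice of $n$ give

$$\epsilon_{n,d}\le\Big(\frac{2C_p}{pT}\Big)^{1/p},\qquad M^{-1/(2n)}\le(\log M)^{-1/p}\le\Big(\frac2T\Big)^{1/p}.$$

Inserting these in Theorem 1 proves the bound. If $n=0$, then $pT<2$, and the constant $F(0)$ has error at most $\beta\le\beta(2C_p/(pT))^{\lambda/p}$. ■

### 4.5. Proof of Theorem 3

**Proof.** Put $T=(\log M)^{1/(p^*+1)}\ge1$ and $n=\lfloor T\rfloor$. Lemma 3 gives $\epsilon_{n,d}\le\exp(-c_dT^{p^*})$, and $n\le T$ gives $M^{-1/(2n)}\le\exp(-T^{p^*}/2)$. Inserting these in Theorem 1 proves the bound. ■

## Appendix

### A.1. Proof of Lemma 2

**Proof.** The sums $Z=\sum_{k\ge1}k^{-\alpha p/2}$ and $S=\sum_{j\ge1}a_j^{p/2}$ are finite by the choice of $p$. By (3) and the ordering of the frequencies,

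$$(n+1)\,\epsilon_{n,d}^{\,p}\le\sum_{h\in\mathbb Z^d}\rho(h)^{-p/2}=\prod_{j=1}^d\big(1+2Za_j^{p/2}\big)\le e^{2ZS}=:C_p.\qquad■$$

### A.2. Proof of Lemma 3

**Proof.** Write $\rho(h^{n+1})=\omega^x$. Then $x\ge1$, because $h^{n+1}\ne0$. Each of $h^1,\dots,h^{n+1}$ has weight at most $\omega^x$, so its $j$th coordinate has absolute value at most $x^{1/b_j}$. Therefore

$$n+1\le\prod_{j=1}^d\big(1+2x^{1/b_j}\big)\le3^dx^{1/p^*}.$$

Thus $x\ge3^{-dp^*}(n+1)^{p^*}$. Since $\epsilon_{n,d}=\omega^{-x/2}$ by (3), the claim follows. ■
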